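# Expert Voting with an Unknown Amount of Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experts rank $n$ candidates, and their votes have average Footrule distance $t$ from a ground truth. Jaffer, Mohanty and Wang showed that an algorithm that is given $t$ can pick a candidate of expected true rank $O(\sqrt{1+t})$. We determine how much of this guarantee survives when $t$ is unknown and the algorithm may instead query the true ranks of $q$ candidates.

For fixed $q\ge1$, the best exponent in a guarantee $O((1+t)^\alpha)$ that is uniform in $n$ is exactly $1/x_q$, where $x_1=1$ and $x_{q+1}=(1+\sqrt{1+4x_q})/2$. Two queries thus give the reciprocal of the golden ratio, and no fixed number gives $1/2$. To recover expected rank $O(\sqrt{1+t})$, a budget of $(1+o(1))\log_3\ln n$ queries is necessary and sufficient. We also give matching bounds for a fixed number of batches of fixed size.

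## 1 Introduction and related work

When a panel of experts ranks competing designs, each vote can be read as a corrupted copy of the correct order. Procaccia, Shah and Zick [PSZ15] introduced a worst-case model of this situation, whose only assumption is that the votes have average distance at most $t$ from the truth. Jaffer, Mohanty and Wang [JMW17] studied how to choose one good candidate in this model under the Footrule distance. They obtained expected rank of order $\sqrt t$, which is optimal when only the votes and $t$ are available. They also gave a better bound when much of the noise is visibly among the worse candidates.

Their algorithm takes $t$ as input, and the votes do not reveal it: a unanimous panel may be exactly right or badly wrong. For recovering a whole ranking this hardly matters. By the triangle inequality, a ranking closest on average to the votes is within $2t$ of the truth. For choosing one candidate, we will see that not knowing $t$ raises the best exponent from $1/2$ to $1$.

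A natural remedy is to test a few designs. A *rank query* reveals the true rank of one candidate. Such queries are proposed in the abstract of [JMW17], but that paper contains no result about them. We ask how well they can substitute for knowing $t$.

Formally, the votes $r_1,\dots,r_m$ and the truth $r^*$ are bijections from the candidates to $[n]$. The *error* of an instance is
$$t=\frac1m\sum_{i=1}^m\sum_c|r_i(c)-r^*(c)|.$$
Algorithms are randomized and see the votes, but are told nothing about $t$. A *$(k,b)$-algorithm* makes $k$ adaptive rounds of at most $b$ queries each, and then returns a candidate. We write $q=kb$. The algorithm is *sequential* if $b=1$, and *verified* if it always returns a candidate it has queried. Its *price* on $n$ candidates is the maximum, over instances, of its expected true rank divided by $\sqrt{1+t}$.

Our first result is the optimal exponent $\alpha$ in a guarantee $C(1+t)^\alpha$, with $C$ independent of $n$, for all fixed $k$ and $b$ (Corollary 2.4 and Theorem 3.3). For sequential algorithms it begins as follows.

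| Queries | 0 or 1 | 2 | 3 | 4 | $q$ |
|---|---|---|---|---|---|
| Exponent | $1$ | $\frac{\sqrt5-1}{2}\approx0.6180$ | $\approx0.5357$ | $\approx0.5115$ | $\frac12+\Theta(3^{-q})$ |

Our second result concerns the price (Corollary 2.5 and Theorem 3.4). For fixed $k$ and $b$, the optimal price of a verified algorithm is $\Theta(n^{1/(2b+1)^k})$. The number of sequential queries needed for constant price, verified or not, is $\log_3\ln n\pm O(\ln\ln\ln n)$. One further query recovers the refined bound of [JMW17] up to constants (Theorem 2.6). All the lower bounds use a single voter.

Among related works, [BKP17] replaces the worst case over feasible truths in [PSZ15] by an average, and [ABFV21] supplements rankings with queries to the voters' utilities. Disser and Kratsch [DK17] locate a specified element in an array of unknown total displacement, with a number of queries that grows linearly in the displacement. Our budgets are far smaller, and we settle for an approximate answer. Our notion of price follows Carmon and Hinder [CH24], who study unknown parameters in stochastic optimization. In that setting, bisecting over the scale of a parameter gives doubly logarithmic overheads [CH22]. Our algorithm also searches over scales, but it uses the size of each answer, and this is what leads to the base 3.

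## 2 Algorithms and Upper Bounds

### 2.1 Background and Motivation

As in [JMW17], the basic step is to sample from a prefix. For real $S\in[1,n]$, a *probe at scale $S$* picks a uniformly random voter and queries a uniformly random candidate among that voter's top $\lfloor S\rfloor$. Write $x_+=\max\{x,0\}$.

**Lemma 2.1.** *The answer $X$ to a probe at scale $S$ satisfies*
$$\mathbf E[S(X-S)_+]\le t.\tag{1}$$

*Proof.* Let $t_i$ be the Footrule distance from $r_i$ to $r^*$. Positive and negative displacements have equal totals, so
$$\sum_{c:\,r_i(c)\le S}(r^*(c)-S)_+\le\sum_c(r^*(c)-r_i(c))_+=t_i/2.$$
Multiply by $S/\lfloor S\rfloor\le2$ and average over $i$. □

A probe therefore either finds a candidate of rank at most $2S$, or gives evidence that the error is at least about $SX$. The second outcome is also progress, since a large error excuses a poor candidate.

To see informally where the golden ratio comes from, suppose that a single voter's favorite has true rank $A\le1+t$. A second probe at scale $A^\beta$, with $\beta\ge1/2$, leaves us with expected rank at most $\min\{A,\ A^\beta+t/A^\beta\}$. The two bad cases are $A\approx t$ and $A\approx t^{1/(1+\beta)}$. They balance when $\beta=1/(1+\beta)$.

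We now make this balancing systematic. A *target* is a continuous nondecreasing function $h:[1,\infty)\to[1,\infty)$ with $h(x)\le x^2$. We think of $h(x)$ as the error that would excuse returning rank $x$. For a fixed batch size $b$, define
$$\sigma_h(x)=\max_{1\le a\le x}\frac{h(a)}a,\qquad \Phi h=h\circ\sigma_h^{\,b},$$
where $\sigma_h^{\,b}$ is the $b$-fold iterate. The function $\sigma_h$ is continuous and nondecreasing, and $1\le\sigma_h(x)\le x$. Hence $\Phi h$ is again a target. It will measure the evidence needed one round before the end.

**Lemma 2.2.**

(a) *If $h(x)=x^y$ with $1\le y\le2$, then $(\Phi h)(x)=x^{y(y-1)^b}$.*

(b) *If $h(x)=\max\{1,(x/\rho)^2\}$ with $\rho\ge1$, then $(\Phi h)(x)=\max\{1,(x/\rho^{2b+1})^2\}$.*

*Proof.* In (a) we have $\sigma_h(x)=x^{y-1}$, and in (b) we have $\sigma_h(x)=\max\{1,x/\rho^2\}$. Iterate $b$ times and apply $h$. □

### 2.2 The algorithm and its analysis

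**Algorithm 1.** Given a target $h$, put $h_j=\Phi^{k-j}h$ for $0\le j\le k$, and $R_0=n$. In round $j=1,\dots,k$, do the following.

1. Set $S_0=R_{j-1}$ and $S_l=\sigma_{h_j}(S_{l-1})$ for $l=1,\dots,b$.
2. Probe at each of the scales $S_1,\dots,S_b$.
3. Set $R_j=\max\{1,A/2\}$, where $A$ is the smallest answer seen so far.

Return the candidate with the smallest answer.

**Theorem 2.3.** *Algorithm 1 returns a candidate of rank at most $2R_k$, and*
$$\mathbf E[h(R_k)]\le(\Phi^kh)(n)+qt.$$

*Proof.* The first claim follows from step 3. Let $X_1,\dots,X_b$ be the answers in round $j$. We show that
$$h_j(R_j)\le h_{j-1}(R_{j-1})+\sum_{l=1}^bS_l(X_l-S_l)_+.\tag{2}$$
Since $R_j\le S_0$, there is a largest $l\in\{0,\dots,b\}$ with $R_j\le S_l$. If $l=b$, then $h_j(R_j)\le h_j(S_b)=h_{j-1}(R_{j-1})$.

If $l<b$, then $R_j>S_{l+1}\ge1$, so $X_{l+1}\ge2R_j$ and $X_{l+1}-S_{l+1}\ge R_j$. As $R_j\le S_l$, the definition of $\sigma_{h_j}$ gives
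$$h_j(R_j)\le R_j\,\sigma_{h_j}(S_l)=R_jS_{l+1}\le S_{l+1}(X_{l+1}-S_{l+1}).$$
This proves (2). Sum over the rounds, and apply (1) to each probe conditionally on the earlier rounds. □

Set $x_0=0$, and let $x_j$ be the unique solution in $[1,2)$ of
$$x_j(x_j-1)^b=x_{j-1}.$$

**Corollary 2.4.** *There is a verified $(k,b)$-algorithm with expected rank at most $2(1+qt)^{1/x_k}$ on every instance.*

*Proof.* Take $h(x)=x^{x_k}$. Lemma 2.2(a) gives $\Phi^kh\equiv1$. Apply Theorem 2.3 and Jensen's inequality. □

For $b=1$, the $j$th probe is at scale $R_{j-1}^{\,x_j-1}$, so this algorithm need not know its budget in advance. In this case we also have $2-x_{j-1}=(2-x_j)(1+x_j)$, which gives
$$2-x_q=\frac{2}{\prod_{j=1}^q(1+x_j)}.$$
In particular $2-x_j\le2^{1-j}$ is summable. The product is therefore $\Theta(3^q)$, and $1/x_q=1/2+\Theta(3^{-q})$.

**Corollary 2.5.**

(a) *There is a verified $(k,b)$-algorithm with expected rank at most $2n^{1/(2b+1)^k}\sqrt{1+qt}$.*

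(b) *For $n\ge3$, let $q_0=\lceil\log_3\ln n\rceil$ and $I=\lceil\frac12\log_2q_0\rceil$. There is a verified sequential algorithm with $q_0+I+1$ queries and expected rank at most $9\sqrt{1+t}$.*

*Proof.* For (a), take the target of Lemma 2.2(b) with $\rho=n^{1/(2b+1)^k}$. Then $(\Phi^kh)(n)=1$, so $\mathbf E[R_k^2]\le\rho^2(1+qt)$, and the bound follows.

For (b), first run (a) with $k=q_0$ and $b=1$. Put $s=\sqrt{1+t}$. The best answer $A$ satisfies $\mathbf E[A]\le2e\sqrt{q_0}\,s$. Now probe at the scales $\max\{1,A/2^i\}$ for $0\le i\le I$, and return the best candidate seen.

Condition on $A$. If $A\le s$, the returned rank is at most $s$. Otherwise take the largest $i\le I$ for which $S=A/2^i\ge s$. Then $S\le\max\{2s,A/2^I\}$. By (1), the probe at this scale has expected answer at most $S+t/S\le3s+A/2^I$. Averaging over $A$ gives at most $(3+2e)s\le9s$. □

### 2.3 Using the distribution of the noise

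The main theorem of [JMW17] discounts noise that is certified by disagreement among the voters. Let $\mu_c$ be a median of $r_1(c),\dots,r_m(c)$, and put
$$\nu_c=\frac1m\sum_i|\mu_c-r_i(c)|.$$
Call an integer $p\in[n]$ *certified* if there are a bound $\hat t\ge t$ and a ranking $L$ at average distance at most $\hat t$ from the votes, such that the set $P$ of the top $p$ candidates of $L$ satisfies
$$p^2\ge2\beta,\qquad\text{where }\ \beta=\hat t-\sum_{c\notin P}\nu_c.$$
Given $\hat t$ and such an $L$, their algorithm samples from the shortest prefix meeting this condition. Its length is $O(1+\sqrt\beta)$, and so is the expected rank. We can match this without being given $\hat t$.

**Theorem 2.6.** *Let $g(t)$ be the guarantee of any algorithm in Corollaries 2.4 and 2.5. With one more query, made in an extra round, an algorithm can achieve expected rank at most $4g(p^2/4)+4p$ for every certified $p$ simultaneously. For Corollary 2.5(b) this is at most $45p$.*

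*Proof.* Define
$$\psi_c=\nu_c+\frac1m\sum_ir_i(c),\qquad \delta_c=\frac1m\sum_i|r^*(c)-r_i(c)|-\nu_c.$$
The scores $\psi_c$ can be computed from the votes, and $r^*(c)\le\psi_c+\delta_c$. Medians minimize absolute deviation, so $\delta_c\ge0$. Let $G_S=\{c:\psi_c\le4S\}$, and call an integer $S\in[n]$ *usable* if $|G_S|\ge S/2$. The integer $n$ is usable.

Fix a certified $p$. By the median property, each of
$$\sum_c\delta_c,\qquad\sum_{c\in P}\nu_c,\qquad\frac1m\sum_{c\in P}\sum_i|L(c)-r_i(c)|$$
is at most $\beta\le p^2/2$. Hence $\sum_{c\in P}\psi_c\le p(p+1)/2+2\beta\le2p^2$, and $p$ is usable by Markov's inequality. Moreover, if $S$ is usable and $X$ is the true rank of a uniform member of $G_S$, then
$$\mathbf E[(X-4S)_+]\le\frac2S\sum_c\delta_c\le\frac{p^2}{S}.\tag{3}$$

Simulate the given algorithm as follows. When it asks for a probe at scale $S$, let $S^\uparrow$ be the least usable integer that is at least $S$. Query a uniform member of $G_{S^\uparrow}$, obtain its rank $X$, and report
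$$\tilde X=S+(X/4-S^\uparrow)_+.$$
Then $\tilde X\in[1,n]$, and by (3) it satisfies (1) with $p^2/4$ in place of $t$. Section 2.2 used no other property of the answers. So the smallest reported answer has expectation at most $g(p^2/4)$.

Now let $\tilde X,S,X$ belong to the probe with the smallest reported answer, and note that $S\le\tilde X$. If some usable integer is smaller than $S$, let $S^\downarrow$ be the largest one and query a uniform member of $G_{S^\downarrow}$. Return the best candidate actually queried.

If $p\ge S$, then $S^\uparrow\le p$, so $X\le4\tilde X+4p$. If $p<S$, then $p\le S^\downarrow$. By (3), the last answer then has conditional expectation at most $4S^\downarrow+p^2/S^\downarrow\le4\tilde X+p$. Taking expectations proves the bound. Finally, $36\sqrt{1+p^2/4}+4p\le45p$. □

## 3 Lower bounds and Tightness

Algorithm 1 uses little of the information in its answers. Another algorithm could choose its scales at random, or decode exact ranks. It could also follow the cycles of the permutation: on learning that the voter's $i$th candidate has true rank $j$, it could query the voter's $j$th candidate. We show that the operator $\Phi$ limits all such strategies.

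**Theorem 3.1.** *Let $h$ be a target, let $d\ge k$ and $M,N\ge1$ be integers, and let $n\ge2kMN$. For every $(k,b)$-algorithm on $n$ candidates, there are a number $R\in[1,N]$ and a one-voter instance such that*
$$h(R)\ge(\Phi^dh)(N),\qquad t\le8dkM\,h(R),$$
*and all the answers exceed $R$ with probability at least*
$$\Pr\Big[\mathrm{Bin}\big(d,\tfrac1{b+1}\big)\ge k\Big]-\frac qM.$$

Name the candidates $1,\dots,n$ in the order of the vote. The hard instances push a prefix of the vote down to ranks that form a staircase. A query to one step of the staircase reveals nothing about the later steps. The good ranks that are vacated are hidden at the ends of chains that are too long to follow.

**The staircase.** Put $h_e=\Phi^{d-e}h$ and $R_0=N$. Fix a word $w\in\{0,\dots,b\}^d$. At level $e=1,\dots,d$, form the thresholds
$$S_0=R_{e-1},\qquad S_l=\sigma_{h_e}(S_{l-1})\ \ (1\le l\le b),\qquad S_{b+1}=0.$$
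With $l=w_e$, put $U_e=S_l$ and $C_e=S_{l+1}$. Call the possibly empty interval $(C_e,U_e]$ the *gap* of level $e$.

If $l=b$, let $R_e=S_b$. If $l<b$, let $R_e$ be the least maximizer of $h_e(a)/a$ on $[1,S_l]$, so that $h_e(R_e)=R_eC_e$. Finally, put $R=R_d$. By construction, $1\le R\le R_e\le U_e\le R_{e-1}\le N$.

**Lemma 3.2.** *For every word, $h(R)\ge(\Phi^dh)(N)$. At every level, $C_eR_e\le h(R)$ and $C_e\le R$.*

*Proof.* Let $V_e=h_e(R_e)$. If $w_e<b$, then $C_eR_e=V_e\le R_e^2$, so $R_e\ge C_e\ge S_b$. If $w_e=b$, then $C_e=0$ and $R_e=S_b$. In both cases
$$V_e\ge h_e(S_b)=h_{e-1}(R_{e-1})=V_{e-1}.$$
Thus $(\Phi^dh)(N)=V_0\le V_e\le V_d=h(R)$. It follows that $C_e^2\le C_eR_e\le V_e\le h(R)\le R^2$. □

*Proof of Theorem 3.1.*

**The ground truth.** Call candidate $i$ *buried* if $i\le C_e$ for some $e$. Its *height* is $a(i)=\lceil R_e\rceil$ for the least such $e$. Heights are nonincreasing in $i$, and Lemma 3.2 gives
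$$i\le R\le a(i)\le N,\qquad\sum_{i\text{ buried}}a(i)\le\sum_e2C_eR_e\le2d\,h(R).$$

The integers $z(i)=2a(i)-i$ are strictly decreasing in $i$, and $a(i)\le z(i)\le2a(i)-1$. Therefore the blocks
$$\{kMz(i)+1,\ \dots,\ kM(z(i)+1)\}$$
are pairwise disjoint. The block of $i$ lies in $(R,\,2kMa(i)]$, so it is a subset of $[n]$ and contains no buried candidate.

Divide the block of $i$ into $k$ consecutive *boxes* of size $M$. Given offsets $\xi_{i,s}\in[M]$ for $i\le N$ and $s\le k$, let $Y_{i,s}$ be the $\xi_{i,s}$th member of the $s$th box of $i$. Let $r^*$ be the permutation with the cycles
$$i\mapsto Y_{i,1}\mapsto Y_{i,2}\mapsto\cdots\mapsto Y_{i,k}\mapsto i$$
for buried $i$, and with all other points fixed. Each cycle increases until its last step. So, for every $w$ and $\xi$,
$$t=\sum_{i\text{ buried}}2(Y_{i,k}-i)\le4kM\sum_{i\text{ buried}}a(i)\le8dkM\,h(R).$$

Choose all letters of $w$ and all offsets independently and uniformly. We compare the real run with an idealized one, using the standard identical-until-bad argument [BR06].

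**The idealized run.** Answer a query $c$ as follows.

1. If $c$ is buried, answer $Y_{c,1}$ and call this point *revealed*.
2. If $c$ is a point $Y_{i,s}$ revealed in an earlier round, answer $Y_{i,s+1}$ and call this point revealed.
3. Otherwise, answer $c$ and reveal nothing.

By induction, $Y_{i,s}$ is not revealed before round $s$. Hence $s<k$ in case 2, and the run is well defined.

A *hit* is a query in case 3 that equals some $Y_{i,s}$. If there is no hit, the idealized and real runs coincide. Fix $w$ and the algorithm's coins. The first $j-1$ idealized rounds read only the offsets of revealed points. Conditionally on these rounds, the other offsets are still uniform. A query in round $j$ lies in at most one box, so it is a hit with probability at most $1/M$. The two runs therefore differ with probability at most $q/M$.

**Clearing the rounds.** Now fix $\xi$ and the coins instead, and expose $w_1,w_2,\dots$ in order. Keep track of a current round of the idealized run, starting with round 1. If the gap of level $e$ contains no query of the current round, say that this round is *cleared* at level $e$. The next round then becomes current for level $e+1$.

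We claim that if a round is cleared at level $e$, then its answers are determined by $w_1,\dots,w_e$, and they exceed $R$ whatever the later letters are. We also claim that the same letters determine the heights of all buried candidates queried so far.

We argue by induction on the round. Its queries are determined by the earlier answers, and each query $c$ lies on one side of the gap.

- If $c\le C_e$, then $c$ is buried and its height is determined by $w_1,\dots,w_e$. The answer is $Y_{c,1}>R$.
- If $c>U_e$, then $c>R$ for every continuation of the word, so $c$ is not buried. The answer is either $c$ or the next point of a chain whose height is already determined. Both exceed $R$.

This proves the claims.

In particular, the letters before level $e$ determine the current round's queries. They also determine the $b+1$ possible gaps at level $e$. These gaps are disjoint, so at least one contains none of the at most $b$ queries. As long as a round remains, each level therefore clears one with conditional probability at least $1/(b+1)$. All $k$ rounds are thus cleared with probability at least $\Pr[\mathrm{Bin}(d,1/(b+1))\ge k]$.

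Subtracting $q/M$ gives the stated bound for the real run, on average over $(w,\xi)$. Some fixed $(w,\xi)$ achieves it, and Lemma 3.2 gives the remaining inequality. □

Write $B=(b+1)^k$. Taking $d=k$ and $M=2qB$ shows that whenever $n\ge4kqBN$, there are $R\le N$ and an instance with
$$h(R)\ge(\Phi^kh)(N),\qquad t\le16k^2qB\,h(R),\qquad\Pr[\text{all answers exceed }R]\ge\frac1{2B}.\tag{4}$$

We first deduce that the exponent of Corollary 2.4 is optimal. This holds even for algorithms that may return a candidate they have not queried.

**Theorem 3.3.** *Fix $k$ and $b$. Suppose that for every $n$ some $(k,b)$-algorithm has expected rank at most $C(1+t)^\alpha$ on all one-voter instances, where $C$ and $\alpha\ge0$ do not depend on $n$. Then $\alpha\ge1/x_k$.*

*Proof.* Suppose $\alpha<1/x_k$, so that in particular $\alpha<1$. Choose $y\in(x_k,2)$ with $\alpha y<1$, and let $h(x)=x^y$. The map $u\mapsto u(u-1)^b$ is strictly increasing on $[1,2]$ and fixes 2. By Lemma 2.2(a) and induction, $\Phi^jh$ is a power function with exponent in $(x_{k-j},2)$ for each $j\le k$. Thus $(\Phi^kh)(x)=x^\eta$ for some $\eta>0$.

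Fix $N$, let $n$ be large, and take the instance given by (4). With $C'=16k^2qB$, it satisfies
$$N^{\eta/y}\le R\le N,\qquad t\le C'R^y\le C'N^2.$$

Let $\theta$ be the probability that the algorithm returns an unqueried candidate of true rank at most $N$. One such candidate $c$ is returned unqueried with probability at least $\theta/N$. For $n\ge\max\{2N,4q\}$, every run queries at most half of the candidates of true rank above $n/2$. So for one of these, say $c'$, the following event has probability at least $\theta/(2N)$: the algorithm returns $c$ and queries neither $c$ nor $c'$.

Exchange the true ranks of $c$ and $c'$. The runs in this event are unchanged, and the error grows by at most $2n$. Applying the assumed guarantee to the new instance gives
$$\frac{\theta n}{4N}\le C(1+C'N^2+2n)^\alpha.$$
Since $\alpha<1$, we get $\theta\le1/(4B)$ once $n$ is large enough in terms of $N$.

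On the original instance, the returned rank then exceeds $R$ with probability at least $1/(2B)-\theta\ge1/(4B)$. Hence
$$\frac R{4B}\le C(1+C'R^y)^\alpha.$$
As $N\to\infty$ we have $R\to\infty$, which contradicts $\alpha y<1$. □

An algorithm without queries is a special case of one with a single query, so its exponent is at least 1. Returning a random voter's favorite attains this, by Lemma 2.1.

Next we show that Corollary 2.5 is tight. Part (c) below adds that order $\ln\ln n$ queries are needed even if we only ask for rank $O(\sqrt{1+t})$ with constant probability.

**Theorem 3.4.**

(a) *Every verified $(k,b)$-algorithm on $n$ candidates has price at least $n^{1/(2b+1)^k}/(21q^3B^2)$.*

(b) *A sequential algorithm with price at most a constant $C$ needs a budget of at least $\log_3\ln n-\log_3\ln\ln n-O_C(1)$ queries.*

(c) *Fix $0<\varepsilon<1/2$ and let $n\to\infty$. For every sequential algorithm with at most $(\frac12-\varepsilon)\log_3\ln n$ queries, there is an instance on which the returned rank exceeds $\exp((\ln n)^{\varepsilon/2})\sqrt{1+t}$ with probability $1-o(1)$.*

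*Proof.* (a) Put $D=(2b+1)^k\ge3$. The price is at least 1, as any instance with $t=0$ shows. This settles the case $n<8kqB$. Otherwise, let
$$N=\Big\lfloor\frac n{4kqB}\Big\rfloor\ge2,\qquad\rho=(N/2)^{1/D}\ge\frac{n^{1/D}}{(16kqB)^{1/3}},$$
and apply (4) with $h(x)=\max\{1,(x/\rho)^2\}$. Lemma 2.2(b) gives $(\Phi^kh)(N)=4$. Therefore $h(R)=(R/\rho)^2\ge4$, and $1+t\le17k^2qB(R/\rho)^2$. A verified algorithm has expected rank at least $R/(2B)$ on this instance. Its price is thus at least
$$\frac{\rho}{2Bk\sqrt{17qB}}\ge\frac{n^{1/D}}{21q^3B^2}.$$

(b) Make the algorithm verified by querying its output, and let $k$ be the new budget. Part (a) gives
$$3^{-k}\ln n\le\ln(21Ck^34^k)=O_C(k).$$
If $k\le\ln\ln n$, then $3^k=\Omega_C(\ln n/\ln\ln n)$, as required. If $k>\ln\ln n$, the claim is immediate.

(c) Put $\lambda=\log_3\ln n$. After querying its output, the algorithm is a verified $(k,1)$-algorithm with $k=\lfloor(\frac12-\varepsilon)\lambda\rfloor+1$. Apply Theorem 3.1 with
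$$d=\lfloor(1-\varepsilon)\lambda\rfloor,\qquad M=k^2,\qquad N=\lfloor n/(2k^3)\rfloor,$$
and with the target of Lemma 2.2(b) for $\rho=(N/2)^{3^{-d}}$.

The ratio $k/d$ tends to a limit below $1/2$, and $k/M\to0$. By the law of large numbers, all answers exceed $R$ with probability $1-o(1)$. As in (a), we have $1+t\le9dk^3(R/\rho)^2$, so
$$\frac R{\sqrt{1+t}}\ge\frac\rho{3\sqrt{dk^3}}.$$
Since $\ln\rho\ge(1-o(1))(\ln n)^\varepsilon$ and $d,k=O(\ln\ln n)$, the right side exceeds $\exp((\ln n)^{\varepsilon/2})$ for large $n$. □

Part (a) and Corollary 2.5(a) also measure the cost of batching. With a fixed number $k$ of rounds, the batch size that a verified algorithm needs for a price polylogarithmic in $n$ is $\Theta((\ln n/\ln\ln n)^{1/k})$.

## 4 Conclusion and further directions

The square-root guarantee of [JMW17] depends on knowing the error, and no fixed number of rank queries replaces that knowledge. Each additional sequential query asymptotically removes two thirds of the remaining gap in the exponent. About $\log_3\ln n$ queries recover both the worst-case guarantee and its refinement, up to constants.

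The Footrule distance lies between the Kendall tau distance and twice that distance [DG77]. Our exponents and query bounds therefore also hold for Kendall tau error, with different constant factors. We make no such claim for Theorem 2.6, which is specific to the Footrule.

Two gaps remain. For constant price, our bounds on the number of queries differ by $O(\ln\ln\ln n)$. For rank $O(\sqrt{1+t})$ with constant probability, Theorem 3.4(c) and Markov's inequality applied to Corollary 2.5(b) place the coefficient of $\log_3\ln n$ between $1/2$ and $1$. We do not know its value. It would also be useful to understand tests that return only a noisy estimate of a candidate's rank.

## References

[ABFV21] Georgios Amanatidis, Georgios Birmpas, Aris Filos-Ratsikas, and Alexandros A. Voudouris. Peeking behind the ordinal curtain: Improving distortion via cardinal queries. *Artificial Intelligence*, 296, 2021.

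[BKP17] Gerdus Benadè, Anson Kahng, and Ariel D. Procaccia. Making right decisions based on wrong opinions. In *ACM Conference on Economics and Computation*, 2017.

[BR06] Mihir Bellare and Phillip Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. In *EUROCRYPT*, 2006.

[CH22] Yair Carmon and Oliver Hinder. Making SGD parameter-free. In *Conference on Learning Theory*, 2022.

[CH24] Yair Carmon and Oliver Hinder. The price of adaptivity in stochastic convex optimization. In *Conference on Learning Theory*, 2024. arXiv:2402.10898.

[DG77] Persi Diaconis and Ronald L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39(2):262–268, 1977.

[DK17] Yann Disser and Stefan Kratsch. Robust and adaptive search. In *Symposium on Theoretical Aspects of Computer Science*, 2017. arXiv:1702.05932.

[JMW17] Kumail Jaffer, Sidhanth Mohanty, and Phillip Wang. Expert voting and error correction. Manuscript, December 2017.

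[PSZ15] Ariel D. Procaccia, Nisarg Shah, and Yair Zick. Voting rules as error-correcting codes. In *AAAI Conference on Artificial Intelligence*, 2015. Journal version: *Artificial Intelligence*, 231:1–16, 2016.
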